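# ON THE OPTIMAL GLOBAL COST FOR CONVOLUTIONS AND UNIMODAL DENSITIES WITH BOUNDED SPECTRUM

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ exactly iid variates are to be drawn from a density $f$ with as few evaluations of $f$ as possible. Devroye (1989) showed that $O(n^{1/(k-1)})$ evaluations suffice on average when the characteristic function has bounded support and the $k$th absolute moment is bounded, for an integer $k\ge3$. We find the exact order of the worst-case expected cost for two families singled out in that paper. The first consists of the convolutions of a bounded spectrum kernel, with tails of order $|x|^{-\beta}$, and an unknown law of bounded $k$th moment. The order is $n^{(\beta-1)/(\beta k)}$ when $1-1/\beta<k<\beta-1$. When $0<k<1-1/\beta$, the cost is infinite even for $n=1$. The second consists of the bounded spectrum densities of bounded $k$th moment that are unimodal at $0$. The order is $n^{1/(k+3)}$ for every $k>0$, provided that some member satisfies the moment bound strictly. The lower bounds hold for all randomized adaptive generators that receive exact values of $f$.

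## 1. Optimal global cost.

A *generator* consists of a random seed and of measurable rules. From the seed and the values of $f$ seen so far, the rules either name the next point at which $f$ is evaluated, or stop and return $n$ numbers. A generator is *exact* on a class $\mathcal F$ if, for each $f\in\mathcal F$, it stops almost surely and returns $n$ iid variates with density $f$. Devroye (1989) calls the number $N$ of evaluations the global cost. We study

$$\operatorname{cost}_n(\mathcal F)=\inf\ \sup_{f\in\mathcal F}E_fN,$$

where the infimum is over the generators that are exact on $\mathcal F$.

The *spectrum* of a function is the support of its Fourier transform. For densities with bounded spectrum and bounded $k$th moment, Devroye combined Nyquist's theorem with the series method, and obtained the bound $O(n^{1/(k-1)})$ for integers $k\ge3$. Two families receive special attention in his paper. The convolutions of $h_r(x)=c_r(\sin x/x)^{2r}$ with an arbitrary law motivate the cost measure, since each evaluation is a numerical integration (his §4.1). Unimodal densities have a generator of their own (his §4.6).

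We determine how far his bound can be lowered on these two families. The optimal orders are

$$n^{(2r-1)/(2rk)}\quad\text{for convolutions with }h_r,\qquad\qquad n^{1/(k+3)}\quad\text{for unimodal densities.}$$

The first result needs $1-1/(2r)<k<2r-1$, which includes every positive integer $k$ for which $h_r$ has a $k$th moment. The second needs a known mode and some slack in the moment bound. For $k=r=3$, the bound $n^{1/2}$ becomes $n^{5/18}$ and $n^{1/6}$ respectively.

The first exponent has a simple explanation. The unknown law may put mass $1/n$ anywhere in a stretch of length $R=n^{1/k}$, and the generator must find it. The tail of the kernel makes this mass visible from a distance $R^{1/(2r)}$, so most points of Nyquist's grid can be skipped. We show that beyond this distance the mass can be hidden, although $f$ is analytic and its values are known exactly. Thus a thinner tail of the kernel makes the problem *harder*.

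We know of no published improvement of Devroye's bound for either family, and of no lower bound. The closest later work asks different questions. Erraqabi et al. (2016) and Achddou et al. (2019) bound the number of rejections in adaptive rejection methods for Hölder densities. The latter also prove a lower bound, for methods that evaluate $f$ at every proposal. Chewi et al. (2022a, b) count the evaluations needed to build a rejection envelope under shape constraints, and to draw one variate from a strongly log-concave density. Borrowed tools are credited where they are used.

We write $\langle x\rangle=1+|x|$ and often use $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. Positive constants $c,C$ depend only on the class and may change from line to line. After a change of scale, the spectra of our densities lie in $[-1,1]$.

Fix a real even Schwartz function $\rho$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $\rho_s(x)=\rho(x/s)/s$. If $s\ge1$ and $F$ is integrable with spectrum in $[-1/s,1/s]$, Poisson's summation formula gives the oversampled form of Nyquist's theorem:

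$$F(x)=F*\rho_s(x)=\sum_{j\in\mathbb Z}F(j)\rho_s(x-j),\qquad \int F=\sum_{j\in\mathbb Z}F(j).\tag{1}$$

For the upper bounds it is enough to generate a Poisson process with intensity $2nf$. It has at least $n$ points with probability at least $1/2$. We repeat until this happens and return $n$ of the points, drawn at random without replacement. We use the thinning method of Lewis and Shedler (1979) freely.

For the lower bounds we make $f$ random and Gaussian, as is customary in information-based complexity (Traub, Wasilkowski and Woźniakowski 1988; Heinrich 1992). We need the following standard fact. Suppose that finitely many linear functionals of a standard normal sequence $Z$ are chosen adaptively. Given the seed and their values, the component of $Z$ orthogonal to these functionals is still standard normal.

## 2. First example: Convolutions.

### 2.1. *The class.*

Let $\beta>1$. Let $K$ be a density with spectrum in $[-1,1]$ such that, for some $D>0$ and all $x$,

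$$K(x)\le C\langle x\rangle^{-\beta},\qquad \sup_{|u|\le D}K(x+u)\ge c\langle x\rangle^{-\beta}.\tag{2}$$

Up to scale, this covers $h_r$ with $\beta=2r$. It also covers Devroye's Bessel densities, proportional to $(J_\nu(x)/x^\nu)^{2r}$, with $\beta=r(2\nu+1)$. Throughout §2 we fix $0<k<\beta-1$ and $M>0$, and put

$$\mathcal C=\Big\{K*\mu:\ \mu\text{ is a probability measure},\ \int|y|^k\,d\mu(y)\le M\Big\},\qquad \alpha=1-\frac1\beta .$$

The members of $\mathcal C$ have uniformly bounded $k$th moments. The first lemma says that a few adjacent values of $f$ bound the mass of a long interval.

**LEMMA 1.** *There is an integer $J$ such that, for every $f\in\mathcal C$, the numbers $g(i)=\sum_{|j|\le J}f(i+j)$, $i\in\mathbb Z$, are positive and satisfy:*

*(a) $f(x)\le C\langle x-i\rangle^\beta g(i)$ for all real $x$;*

*(b) $g(I):=\sum_{j\in I}g(j)\le C_1|I|^\beta g(i)$ for every finite interval $I$ of integers and every $i\in I$;*

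*(c) $\sum_i\langle i\rangle^kg(i)\le C_1$.*

PROOF OF LEMMA 1. By (1), $K(x+u)=\sum_jK(x+j)\rho(u-j)$. For $|u|\le D$, the terms with $|j|>J$ contribute at most

$$C\langle x\rangle^{-\beta}\sum_{|j|>J}\langle j\rangle^\beta|\rho(u-j)|.$$

For large $J$, this is less than half the lower bound in (2). Hence $\sum_{|j|\le J}K(x+j)\ge c\langle x\rangle^{-\beta}$, and

$$c\int\langle i-y\rangle^{-\beta}d\mu(y)\le g(i)\le C\int\langle i-y\rangle^{-\beta}d\mu(y).$$

Part (a) follows from $\langle x-y\rangle^{-\beta}\le\langle x-i\rangle^\beta\langle i-y\rangle^{-\beta}$.

For (b), the sum $\sum_{j\in I}\langle j-y\rangle^{-\beta}$ is at most $C$ if $|i-y|\le2|I|$, and at most $2^\beta|I|\langle i-y\rangle^{-\beta}$ otherwise. In both cases it is at most $C|I|^\beta\langle i-y\rangle^{-\beta}$.

Part (c) follows from $\sum_i\langle i\rangle^k\langle i-y\rangle^{-\beta}\le C\langle y\rangle^k$, which holds because $k<\beta-1$. ■

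### 2.2. *A gate for Poisson processes.*

In the time bounds below, one unit is charged for an arithmetic operation, an array access, a uniform variate, or a value of $f$ or of a fixed function such as $\log$ or $\rho$.

When a Poisson process is known to be empty with high probability, we should usually be able to say so without evaluating $f$. To do this exactly, we use a Bernoulli factory in the sense of Keane and O'Brien (1994). Theorem 1 of Huber (2016), with $\epsilon=1/2$, gives the following. For $m>1$, there is an algorithm that turns iid coins of unknown success probability $p\le1/(2m)$ into one coin of success probability $mp$, using at most $19m$ coins on average. The algorithm does constant work per coin.

Let $S(t)$ be a routine that returns a Poisson process with mean measure $t\nu$, for any $t>0$. Let $H>0$ be a known upper bound for the total mass $|\nu|$.

**The gate, GATE(S, H, t).**

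```
IF tH > 1/4 THEN RETURN S(t)
m ← ⌊1/(2tH)⌋
With probability 1 − 1/m, RETURN the empty set.
Run Huber's factory with multiplier m. Whenever it is out of coins:
    Call S(mt) and give the points iid uniform labels in {1,...,m}.
    The m groups of points are the next m coins (success = nonempty).
IF the factory reports success
    THEN RETURN the first nonempty group
    ELSE RETURN the empty set
```

**LEMMA 2.** *The gate returns a Poisson process with mean measure $t\nu$. If $S(t)$ takes expected time at most $u+vt$ for all $t$, then the gate takes expected time at most $C_0+80uHt+20vt$, where $C_0$ is an absolute constant.*

PROOF OF LEMMA 2. The case $tH>1/4$ is clear. Otherwise $m\ge2$ and $1/m\le4tH$. The groups are iid Poisson processes with mean measure $t\nu$. Each is nonempty with probability $p=1-e^{-t|\nu|}\le1/(2m)$.

The factory cannot report success after seeing only failures, since it would then do so with positive probability when $p=0$. Given all the coins, the first nonempty group is a Poisson process conditioned to be nonempty. It is returned with probability $(1/m)mp=p$. So the output has the right law.

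If the factory is run, it calls $S(mt)$ at most $20$ times on average. Whether a call is made is decided before that call. By Wald's equation, the calls take expected time at most $(20/m)(u+vmt)$. The other work takes expected time $O(m)$ when the factory is run, and this happens with probability $1/m$. ■

### 2.3. *The tree method.*

In §§2.3 and 2.4, assume that $k>\alpha$. Fix an integer $B$ with $B^{\beta-1}\ge40$ and $B^{k-\alpha}\ge40$. For an interval $I$ of integers whose size is a power of $B$, the next routine returns a Poisson process on $I$ with means $tg(i)$.

Trees of upper bounds are also used in A\* sampling (Maddison, Tarlow and Minka 2014). Here the bounds concern masses, and the gate removes any need for the bounds at different levels to be consistent.

**The tree method, TREE(I, t).**

```
IF I = {i} THEN RETURN a Poisson(t g(i)) number of copies of i
Pick i uniformly in I, and set H ← C₁ |I|^β g(i).
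Let S(·) be the union of TREE(I′, ·) over the B equal subintervals I′ of I.
RETURN GATE(S, H, t)
```

**LEMMA 3.** *The tree method is exact. For some constants $u_0$ and $A$, its expected time is at most $u_0+At\,g(I)|I|^{\beta-1}$.*

PROOF OF LEMMA 3. Exactness follows by induction from Lemmas 1(b) and 2. Let $u_0$ cover $C_0$ and the other constant work in one call. The time bound holds for $|I|=1$ if $A$ is large.

If it holds for the subintervals, then $S(t)$ takes expected time at most $u_1+(A/40)\,t\,g(I)|I|^{\beta-1}$, where $u_1$ does not depend on $A$. Since $i$ is uniform, $EH=C_1g(I)|I|^{\beta-1}$. Lemma 2 bounds the expected time by

$$u_0+(80u_1C_1+A/2)\,t\,g(I)|I|^{\beta-1}.$$

It suffices to take $A\ge160u_1C_1$. ■

Let $L\le R$ be powers of $B$. The routine RING$(R,L,t)$ cuts $\{R\le|i|<BR\}$ into intervals of size $L$ and applies the tree method to each. By Lemmas 1(c) and 3, its expected time is at most

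$$C\big(R/L+tR^{-k}L^{\beta-1}\big).\tag{3}$$

The routine TAIL$(R,t)$ treats all of $\{|i|\ge R\}$. Let $L$ be the largest power of $B$ not exceeding $R^{1/\beta}$. TAIL applies the gate, with $H=C_1R^{-k}$, to the union of RING$(R,L,\cdot)$ and TAIL$(BR,\cdot)$.

**LEMMA 4.** *TAIL$(R,t)$ halts almost surely and is exact. For some constant $A'$, its expected time is at most $C_0+A'tR^{\alpha-k}$.*

PROOF OF LEMMA 4. First cut the recursion at depth $d$, where the empty set is returned. This version is exact on $\{R\le|i|<B^dR\}$. We prove the time bound for it by backward induction. By (3), the routine inside the gate takes expected time at most

$$CR^\alpha+(C+A'/40)\,tR^{\alpha-k}.$$

Lemma 2 gives $C_0+(C'+A'/2)tR^{\alpha-k}$, with $C'$ independent of $A'$ and $d$. Take $A'=2C'$.

The cut and uncut versions agree until depth $d$ is reached. That takes time at least $d$, so it has probability $O(1/d)$. Now let $d\to\infty$, using Fatou's lemma for the time. ■

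### 2.4. *Analysis of performance.*

By Lemma 1(a), $f\le C_2g(i)$ on $[i,i+1]$ for some constant $C_2$. Let $R_0$ and $R_1$ be the smallest powers of $B$ that are at least $n^{1/(k+1)}$ and $n^{1/k}$ respectively.

**Generator for convolutions.**

```
[SET-UP]
Store f(j) for |j| ≤ 2R₀ + J. Set t ← 2C₂n.
[POINTS ON THE GRID]
For |i| < R₀, take a Poisson(t g(i)) number of copies of i.
For each power R of B with R₀ ≤ R < R₁, add RING(R, L, t), where
    L is the largest power of B not exceeding (R^(k+1)/n)^(1/β).
Add TAIL(R₁, t).
[THINNING]
For each point i, draw X uniformly on [i, i+1] and T uniformly on
    [0, C₂g(i)]. Keep X if T ≤ f(X).
```

The last test is decided by the series method (Devroye 1981). By Lemma 1(a), the partial sum $\sum_{|j-i|\le\ell}f(j)\rho(X-j)$ is within $C\ell^{-k-2}g(i)$ of $f(X)$. We increase $\ell$ until this settles the comparison.

**THEOREM 1.** *If $\alpha<k<\beta-1$, then $\operatorname{cost}_n(\mathcal C)=O(n^{\alpha/k})$. The generator evaluates $f$ only at integers and takes expected time $O(n)$.*

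PROOF OF THEOREM 1. The points kept form a Poisson process with intensity $2nf$. The set-up costs $O(R_0)$, and $1/(k+1)<\alpha/k$ because $k+1<\beta$.

By (3), the ring at $R$ takes expected time $O(n^{1/\beta}R^{1-(k+1)/\beta})$. These terms increase geometrically, so their sum over $R<R_1$ is $O(n^{\alpha/k})$. Lemma 4 gives the same bound for the tail.

A test is still open after step $\ell$ with probability $O(\ell^{-k-2})$, so it uses $O(1)$ terms on average. By Lemma 1(c), the expected number of points with $|i|\ge R_0$ is $O(nR_0^{-k})=O(R_0)$. The expected number of other points is $O(n)$. They need values outside the table only when $\ell>R_0$, so together they cause $O(nR_0^{-k-1})=O(1)$ new evaluations on average. The time bound follows from the same counts, since $\alpha/k<1$. ■

The generator uses the constants in (2), but not $K$ itself.

### 2.5. *Interpolation and deconvolution.*

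We turn to the lower bound. A generator may place its points in tight clusters, and thereby learn many derivatives of $f$. The next lemma handles all configurations of points at once.

**LEMMA 5.** *Let $S\subset\mathbb R$ be finite and nonempty, and let $L\ge1$. There is a real function $U$ with spectrum in $[-1/L,1/L]$ such that $U=1$ on $S$, $\sup|U|\le C\sqrt{|S|}$, and the set*

$$\Big\{y:\sup_{|x-y|\le2L}|U(x)|>1/2\Big\}$$

*has measure at most $C_3L|S|$.*

PROOF OF LEMMA 5. Put $\tau=1/(2L)$. Let $e_t$ be the column vector $(e^{its})_{s\in S}$. The matrix $\Gamma=\int_{-\tau}^\tau e_te_t^*\,dt$ is positive definite, because distinct exponentials are linearly independent. For $|u|\le\tau$, define

$$F_u(x)=\int_{-\tau}^\tau e^{itx}\,e_t^*\Gamma^{-1}e_u\,dt .$$

Then $F_u(s)=e^{ius}$ on $S$. By Plancherel's theorem, $\int|F_u|^2=2\pi e_u^*\Gamma^{-1}e_u$. Moreover,

$$\int_{-\tau}^\tau e_u^*\Gamma^{-1}e_u\,du=\operatorname{tr}(\Gamma^{-1}\Gamma)=|S|.$$

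So $\int|F_u|^2\le2\pi L|S|$ for some $u$. Let $U(x)$ be the real part of $e^{-iux}F_u(x)$. It has the required spectrum, equals $1$ on $S$, and satisfies $\int U^2\le2\pi L|S|$.

Since $U=U*\rho_L$, the Cauchy–Schwarz inequality gives the bound on $\sup|U|$. Also, $\sup_{|x-y|\le2L}|U(x)|$ is at most the value at $y$ of the convolution of $|U|$ with $z\mapsto\sup_{|h|\le2L}|\rho_L(z+h)|$. The last function has a finite integral that does not depend on $L$. Young's and Chebyshev's inequalities finish the proof. ■

The following local form of Wiener's lemma removes the kernel at low frequencies.

**LEMMA 6.** *There are $\lambda\ge1$ and a real function $G$ with $\int\langle x\rangle^k|G|<\infty$ such that $K*G*e=e$ for every integrable $e$ with spectrum in $[-1/\lambda,1/\lambda]$.*

PROOF OF LEMMA 6. The norm $\|F\|=\int|F(x)|\langle x/\lambda\rangle^kdx$ is submultiplicative under convolution. For $F=\rho_\lambda-K*\rho_\lambda$,

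$$\|F\|\le\int K(y)\int|\rho(x)-\rho(x-y/\lambda)|\langle x\rangle^k\,dx\,dy .$$

The inner integral is at most $C\langle y\rangle^k$ and tends to zero as $\lambda\to\infty$. So we can fix $\lambda$ with $\|F\|\le1/2$. Put $G=\sum_{j\ge0}\rho_\lambda*F^{*j}$. On $[-1/\lambda,1/\lambda]$ we have $\hat F=1-\hat K$, and hence $\hat G=1/\hat K$. ■

Put $\delta=1/(6\lambda)$. Following Ingham (1934), let $\psi$ be the density proportional to

$$\prod_{j\ge1}\Big(\frac{\sin(\delta x/4j^2)}{\delta x/4j^2}\Big)^2 .$$

It is even, and its spectrum lies in $[-\delta,\delta]$. Each factor with $4ej^2\le\delta|x|$ is at most $e^{-2}$, so $\psi(x)\le Ce^{-c\sqrt{|x|}}$.

### 2.6. *A hidden bump.*

We give $\mu$ a bump and a thin background. We then take from the background just enough mass to cancel the tail of the bump beyond distance $R^{1/\beta}$. A small Gaussian noise covers what is left.

Let $R$ be large, and put $L=R^{1/\beta}$ and $w(x)=\langle x/R\rangle^{-\beta}$. A quantity is *negligible* if it is $O(R^{-s})$ for every $s$, uniformly in the other variables. Define

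$$b=K*\psi,\qquad p=b\cdot\big(1_{[-L,L]}*\psi\big).$$

The density $b$ satisfies $b\le C\langle x\rangle^{-\beta}$. Both $b$ and $p$ have spectrum in $[-2\delta,2\delta]$. The second factor of $p$ takes values in $[0,1]$, and is at least $1-Ce^{-c\sqrt L}$ on $[-L/2,L/2]$. It is at most $Ce^{-c\sqrt{|x|}}$ for $|x|\ge 2L$. Therefore

$$0\le b(x)-p(x)\le C(L+|x|)^{-\beta}\ \text{ for all }x,\qquad p(x)\le Ce^{-c\sqrt{|x|}}\ \text{ for }|x|\ge2L.\tag{4}$$

In particular $\int p\to1$ as $R\to\infty$. For $y\in[R,2R]$, let $b_y,p_y,\psi_y$ be the translates by $y$. Since $L^\beta=R$, (4) gives $b_y-p_y\le Cw/R$.

Let $Z=(Z_j)_{j\in\mathbb Z}$ be iid standard normal, and put

$$\eta(x)=\sum_j\sigma_jZ_j\,\rho_{2\lambda}(x-j),\qquad\sigma_j=R^{-2}\langle j\rangle^{-\beta-1}.$$

Let $\Omega$ be the event that $|Z_j|\le R\langle j\rangle$ for all $j$. Its complement has negligible probability. On $\Omega$ we have $|\eta(x)|\le CR^{-1}\langle x\rangle^{-\beta}$. Thus $e=\eta-b_y+p_y$ satisfies $|e|\le C_4w/R$, and its spectrum lies in $[-1/\lambda,1/\lambda]$. Define

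$$\nu=\psi_y+(C_4/R)\,|G|*w+G*e.$$

On $\Omega$ we have $\psi_y\le\nu\le\psi_y+(2C_4/R)|G|*w$. Hence $\int\nu\le C$ and $\int|x|^k\nu\le CR^k$.

Take $\varepsilon=c_0R^{-k}$ with $c_0$ small. Then $\mu=\varepsilon\nu+(1-\varepsilon\int\nu)\delta_0$, where $\delta_0$ is the unit mass at $0$, is a probability measure with $k$th moment at most $M$. By Lemma 6, $K*\mu$ equals

$$f_y=K+\varepsilon\Big[v+p_y+\eta-\Big(\int v+\int p+\int\eta\Big)K\Big],\qquad v=(C_4/R)\,K*|G|*w.\tag{5}$$

So on $\Omega$ we have $f_y\in\mathcal C$ and $f_y\ge\varepsilon b_y$. Outside $\Omega$, we use (5) as the definition of $f_y$.

The function $f_*=f_y-\varepsilon p_y$ does not depend on $y$. It is not a density, and serves only for comparison. Its random part at $x$ is $\varepsilon\,a(x)\cdot Z$, where $a(x)\in\ell^2$ has coordinates $\sigma_j(\rho_{2\lambda}(x-j)-K(x))$.

Given $\theta>0$, say that $y$ is *hidden* from a finite set $S$ if there is $z\in\ell^2$ with

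$$\|z\|\le\theta,\qquad a(s)\cdot z=p_y(s)\quad\text{for all }s\in S.$$

A point hidden from $S$ is hidden from every subset of $S$.

**LEMMA 7.** *There is a negligible $\theta$ such that, whenever $|S|\le R$, the points $y\in[R,2R]$ that are not hidden from $S$ have measure at most $C_3L|S|$.*

PROOF OF LEMMA 7. We may assume that $S$ is nonempty. Take $U$ from Lemma 5. It suffices to show that $y$ is hidden when $|U|\le1/2$ on $[y-2L,y+2L]$.

Put $m=\lceil\log^2R\rceil$ and $F=p_yU^m$. Then $F=p_y$ on $S$. Since $m/L\to0$, the spectrum of $F$ lies in $[-3\delta,3\delta]=[-1/(2\lambda),1/(2\lambda)]$.

For $|x-y|\le2L$ we have $|F(x)|\le C2^{-m}$. For other $x$, (4) and $m\log R=o(\sqrt L)$ give

$$|F(x)|\le C(C\sqrt R)^me^{-c\sqrt{|x-y|}}\le e^{-(c/2)\sqrt{|x-y|}}.$$

Write $\|F\|_\sigma^2=\sum_jF(j)^2/\sigma_j^2$. These bounds show that $\|F\|_\sigma$ and $\int F$ are negligible. By (4), $\|p_y\|_\sigma$ is at most a power of $R$. So the function

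$$\tilde F=F-\frac{\int F}{\int p-\int F}\,(p_y-F)$$

has negligible norm $\|\tilde F\|_\sigma$. It equals $p_y$ on $S$ and has integral zero. Put $z_j=\tilde F(j)/\sigma_j$. By (1), for $s\in S$,

$$a(s)\cdot z=\tilde F(s)-K(s)\int\tilde F=p_y(s).\qquad■$$

### 2.7. *The lower bound.*

**THEOREM 2.** *Let $0<k<\beta-1$. There are $c,R_*>0$ such that, for all $n\ge1$ and all $R\ge R_*n^{1/k}$,*

$$\operatorname{cost}_n(\mathcal C)\ge c\,nR^{\alpha-k}.$$

*In particular, $\operatorname{cost}_n(\mathcal C)$ is of exact order $n^{\alpha/k}$ when $k>\alpha$. It is infinite for every $n$ when $k<\alpha$.*

PROOF OF THEOREM 2. Take an exact generator whose expected cost is at most $Q$ on $\mathcal C$. Abort it if it asks for more than $q=\lfloor R/(2C_3L)\rfloor$ values. Let $P_y$ and $P_*$ be the laws of the run, that is, of the seed and the answers, when the black box holds $f_y$ and $f_*$ with $Z$ random. Enlarge the negligible $\theta$ of Lemma 7 so that $P(\Omega^c)\le\theta$.

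We first show that

$$d_{TV}(P_y,P_*)\le\theta+P_*(y\text{ is not hidden from the evaluated points}).\tag{6}$$

Stop the run just before the first evaluation after which $y$ would not be hidden. Apply the Gram–Schmidt process to the successive vectors $a(s)$, obtaining $u_1,u_2,\dots$.

Up to the stop, the answers under $P_y$ are those that $f_*$ would give if $Z$ were replaced by $Z+z$, where $z$ hides $y$ from the points used. If $a(s)$ is in the span of the earlier vectors, the answer is therefore the same function of the earlier answers under both laws. Otherwise the answer is equivalent to $u_i\cdot Z$ under $P_*$, and to $u_i\cdot Z+d_i$ under $P_y$, where $d_i=u_i\cdot z$.

The number $d_i$ does not depend on the choice of $z$, so it is fixed before the answer is given. Also $\sum d_i^2\le\theta^2$, and $u_i\cdot Z$ is standard normal given the past. By the chain rule, the Kullback–Leibler divergence between the stopped runs is at most $\theta^2/2$. By Pinsker's inequality they can be coupled to agree with probability at least $1-\theta$. This proves (6).

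Let $\Delta$ be the average of $d_{TV}(P_y,P_*)$ over $y\in[R,2R]$. By (6) and Lemma 7,

$$\Delta\le\theta+(C_3L/R)\,E_*N.$$

Since $N\le q$ and $E_yN\le Q+q\theta$, we also have $E_*N\le Q+q\theta+q\Delta$. The choice of $q$ now gives

$$\Delta\le2C_3QL/R+3\theta.\tag{7}$$

Let $A$ be the event that the run is not aborted and that exactly one output lies in $[R/2,\infty)$. Let $A_y$ be the event that, in addition, this output is within $L$ of $y$.

On $\Omega$, the density $f_y$ gives mass at least $\varepsilon/2$ to $[y-L,y+L]$. By Markov's inequality, it gives mass at most $CR^{-k}$ to $[R/2,\infty)$. This is at most $1/(2n)$ if $R_*$ is large. Exactness therefore implies

$$P_y(A_y)\ge n\varepsilon/4-Q/q-\theta,\qquad P_y(A)\le CnR^{-k}+\theta .$$

A given run belongs to $A_y$ only for $y$ in an interval of length $2L$. So the average of $P_y(A_y)$ over $y$ is at most

$$\Delta+\frac{2L}RP_*(A)\le\Delta+\frac{2L}R\big(CnR^{-k}+\theta+\Delta\big).$$

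Together with (7), this yields

$$\frac{c_0}4\,nR^{-k}\le C\,\frac{QL}R+C\theta+C\,\frac LR\,nR^{-k}.$$

For large $R_*$, the last two terms add up to at most half the left side. Thus $Q\ge cnR^{-k}R/L=cnR^{\alpha-k}$.

For $k>\alpha$, take $R=R_*n^{1/k}$ and use Theorem 1. For $k<\alpha$, let $R\to\infty$. ■

The lower bound allows the generator to know $K$, and it uses only the first inequality in (2). At the critical value $k=\alpha$ it gives $\operatorname{cost}_n(\mathcal C)\ge cn$. We have not determined the cost there.

## 3. Second example: Unimodal densities.

Fix $k>0$ and $M>0$. Let $\mathcal U$ be the class of densities that have spectrum in $[-1,1]$, are unimodal with a mode at $0$, and satisfy $\int|x|^kf\le M$. Monotonicity gives

$$f(x)\le(k+1)M|x|^{-k-1}.\tag{8}$$

We use Nyquist's series near the origin and monotonicity elsewhere.

### 3.1. *Rejection of whole samples.*

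Devroye's table method for monotone densities has a cost of order $\sqrt n$, which is too large for our purpose. We do better by accepting or rejecting all the points in a cell together. The acceptance test is the Poisson device that Beskos and Roberts (2005) used for diffusions. The cells are chosen in the manner of Birman and Solomjak (1967).

**LEMMA 8.** *Let $\Lambda:[0,1]\to[0,H]$ be nonincreasing. A Poisson process with intensity $\Lambda$ can be generated with $O(1+H^{1/3})$ evaluations of $\Lambda$ on average.*

PROOF OF LEMMA 8. Starting from $[0,1]$, halve a cell of length $2^{-\ell}$ whenever $\sqrt\Lambda$ drops by more than $2^{\ell/2}$ across it. At most $\min(2^\ell,\sqrt H\,2^{-\ell/2})$ cells of this length are halved. So we obtain $O(1+H^{1/3})$ cells, at a cost of the same order. It remains to treat each cell with $O(1)$ expected evaluations.

Rescale a cell to $[0,1]$, and again call the intensity $\Lambda$. Then $\sqrt{\Lambda(0)}-\sqrt{\Lambda(1)}\le1$. Put $u=\Lambda(1)$. If $u\le1$, then $\Lambda\le4$ and thinning suffices. Otherwise $\varphi=\log(\Lambda/u)$ is nonincreasing with values in $[0,\omega]$, where $\omega=2/\sqrt u\le2$.

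Let $\Pi$ be the law of a Poisson process of rate $u$ on $[0,1]$. For a configuration $\{X_i\}$, put

$$D(x)=\#\{i:X_i\le x\}-ux,\qquad D^*=\sup_x|D(x)|.$$

For $V$ uniform on $[0,\omega]$, let $\xi(V)=\sup\{x:\varphi(x)>V\}$, with $\sup\emptyset=0$. Then $\varphi(x)=\omega P(\xi\ge x)$ for all but countably many $x$. The density of the desired process with respect to $\Pi$ is therefore proportional to

$$\exp\Big(\sum_i\varphi(X_i)-u\int\varphi\Big)=\exp\big(\omega E_VD(\xi)\big).\tag{9}$$

**Rejection method for one cell.**

```
REPEAT
    Draw a configuration from the law proportional to exp(ωD*) dΠ.
    Draw a Poisson(2ωD*) number of iid pairs (V, T), uniform on
        [0, ω] × [−D*, D*].
UNTIL T ≤ D(ξ(V)) for every pair
RETURN the configuration
```

The first step needs no evaluations. For instance, one can repeatedly draw a Poisson process of rate $ue^\omega$, with $m$ points say, and keep it with probability $e^{\omega(D^*-m-u)}$.

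The number of pairs that fail the test is Poisson with mean $\omega(D^*-E_VD(\xi))$. By (9), the accepted configuration has the right law.

Under $\Pi$, the process $D$ is a martingale. Since $u\omega^2=4$ and $\omega\le2$, Doob's inequality gives

$$E_\Pi e^{2\omega D^*}\le8\exp\big(u(e^{2\omega}-1-2\omega)\big)\le C.$$

By Jensen's inequality, (9) has mean at least $1$ under $\Pi$. So the expected number of iterations is at most $E_\Pi e^{\omega D^*}\le C$.

To decide a test, locate $\xi$ by bisection. After $\ell$ evaluations we know a closed dyadic interval $I_\ell$ of length $2^{-\ell}$ that contains $\xi$. The test is still open only if $T$ lies between the infimum and the supremum of $D$ on $I_\ell$. Let $O_\ell$ be the difference of these two numbers. Given the configuration, one iteration costs at most $\omega\sum_{\ell\ge0}E_VO_\ell$ evaluations on average.

The interval $I_\ell$ does not depend on the configuration, so Doob's inequality gives $E_\Pi O_\ell^2\le16u2^{-\ell}$. The proposal has density at most $e^{\omega D^*}$ with respect to $\Pi$. By the Cauchy–Schwarz inequality, the expected cost of an iteration is at most

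$$\omega\big(E_\Pi e^{2\omega D^*}\big)^{1/2}\sum_{\ell\ge0}4\sqrt{u2^{-\ell}}\le C.$$

Wald's equation completes the proof. ■

### 3.2. *Analysis of performance.*

In this example we bound only the number of evaluations, and not the time.

**THEOREM 3.** *For every $k>0$, $\operatorname{cost}_n(\mathcal U)=O(n^{1/(k+3)})$.*

PROOF OF THEOREM 3. Put $R_0=n^{1/(k+3)}$. We generate the Poisson process with intensity $2nf$ separately on three regions.

On $[-R_0,R_0]$ we thin a process of rate $2n$, which is possible since $f\le1/\pi$. Store $f(j)$ for $|j|\le2R_0$. By (1), the table determines $f$ on this interval to within $CR_0^{-k-4}$. We evaluate $f$ only for the tests that this leaves open. Their expected number is $O(nR_0^{-k-3})=O(1)$.

On each interval $\pm[R,2R]$ with $R=2^jR_0\le n^{1/k}$, $j\ge0$, we apply Lemma 8. By (8) we can take $H=CnR^{-k}$, so the cost is $O((nR^{-k})^{1/3})$. The sum over $j$ is $O((nR_0^{-k})^{1/3})=O(R_0)$.

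On the rest of the line, $|x|\ge n^{1/k}$. There, thinning under the curve (8) costs $O(1)$. ■

### 3.3. *The lower bound.*

**THEOREM 4.** *If some $f_0\in\mathcal U$ satisfies $\int|x|^kf_0<M$, then $\operatorname{cost}_n(\mathcal U)\ge cn^{1/(k+3)}$ for all large $n$.*

PROOF OF THEOREM 4. We build a family with $R$ parameters. The sample determines them accurately, but $R/2$ evaluations cannot.

Let $u$ be the convolution of $\psi$ with $\langle x\rangle^{-k-4}$, where $\psi$ is the density of §2.5 with $\delta=1$. Then $u$ is even, has spectrum in $[-1,1]$, and lies between two positive multiples of $\langle x\rangle^{-k-4}$. Let $h$ be the density proportional to $\int_{|x|}^\infty yu(y)\,dy$. It has a finite $k$th moment. Since $h'(x)=-cxu(x)$, its spectrum lies in $[-1,1]$.

Let $R$ be a positive even integer, and put $\bar h(x)=h(x/R)/R$. For $x\ge0$,

$$-\bar h'(x)\ge cR^{-2}(x/R)\langle x/R\rangle^{-k-4}.\tag{10}$$

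Let $W$ be a real even Schwartz function with spectrum in $[-1,1]$ and integral zero, whose translates by multiples of $9$ are orthonormal. Meyer's wavelet, centered and dilated by $9$, is such a function (Daubechies 1992, §4.2). For $z\in\mathbb R^R$, indexed by $R<j\le2R$, put

$$W_j(x)=W(x-9j)+W(x+9j),\qquad F_z=\sum_jz_jW_j .$$

Suppose that $z\in[-1,1]^R$. On $[0,R]$ we have $|F_z''|\le C/R$. Since $F_z'(0)=0$, it follows that $|F_z'(x)|\le Cx/R$ there. For $x\ge R$ we have $|F_z'(x)|\le C\langle x/R\rangle^{-k-4}$.

By (10), there is $c_1>0$ with $c_1R^{-2}|F_z'|\le|\bar h'|$. Hence $\bar h+c_1R^{-2}F_z$ is an even unimodal density bounded by $2\bar h$. Its $k$th moment is at most $CR^k$. With $\varepsilon=c_2R^{-k}$ and $c_2$ small,

$$f^z=(1-\varepsilon)f_0+\varepsilon\bar h+\gamma F_z\in\mathcal U,\qquad\gamma=c_1c_2R^{-k-2}.$$

From the output $X_1,\dots,X_n$ of an exact generator, form the unbiased estimates

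$$\hat z_j=\frac1{2\gamma}\Big(\frac1n\sum_iW_j(X_i)-\int W_j\,\big((1-\varepsilon)f_0+\varepsilon\bar h\big)\Big).$$

The sum $\sum_jW_j^2$ is bounded, and it is $O(R^{-k})$ on $[-R,R]$. So it is at most $CR^{-k}\langle x\rangle^k$, and

$$E\|\hat z-z\|^2\le\frac{CR^{-k}}{n\gamma^2}\le\frac{CR^{k+4}}n .$$

Let $R$ be the largest even integer not exceeding $c_3n^{1/(k+3)}$, with $c_3$ small. Then $\|\hat z-z\|\le\sqrt R/40$ with probability at least $3/4$.

Suppose that the generator has expected cost at most $R/8$ on $\mathcal U$. Call a run *successful* if it stops within $R/2$ evaluations and $\|\hat z-z\|\le\sqrt R/40$. For each $z\in[-1,1]^R$, success has probability at least $1/2$.

Now let $z$ be standard normal in $\mathbb R^R$, and run the generator on $f^z$ for at most $R/2$ evaluations. The cube $[-1,1]^R$ has probability at least $2^{-R}$, so success has probability at least $2^{-R-1}$.

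On the other hand, each answer is an affine function of $z$. Given the run, which determines $\hat z$, the projection of $z$ on some subspace of dimension $d=R/2$ is standard normal. A ball of radius $s$ in that subspace has volume at most $(2\pi es^2/d)^{d/2}$, and hence probability at most $(es^2/d)^{d/2}$. With $s=\sqrt R/40$, success has probability at most

$$(2e/1600)^{R/4}\le4^{-R}.$$

This contradicts the previous bound when $R\ge2$. Hence $\operatorname{cost}_n(\mathcal U)\ge R/8$. ■

The two optimal costs arise at different distances from the origin. For convolutions, the cost is that of searching for the few most extreme variates, at distance $n^{1/k}$. For unimodal densities, it is that of reading Nyquist's grid out to $n^{1/(k+3)}$, beyond which monotonicity is cheaper to use than the grid.
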